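# How much can sequential interactivity narrow private confidence sets?

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study Hoeffding-type confidence intervals (CIs) and confidence sequences (CSs) for the coordinates of a vector mean under $\varepsilon$-local differential privacy. The data lie in a known finite set or polytope, and their mean may drift arbitrarily. The best variance constant in such bounds is a max–min value for sequentially interactive protocols, and the corresponding min–max value for non-interactive ones. These constants are sharp for CIs in the limit of large samples followed by high confidence, and for CSs at the iterated-logarithm scale. For a scalar mean they coincide, and nonparametric randomized response attains both. For vectors they can be far apart: their worst-case ratio over all domains is $(1+o(1))\,e^\varepsilon/(8\varepsilon)$ as $\varepsilon\to\infty$. Hierarchical histograms are asymptotically extremal. For a binary histogram of depth $k$ and large i.i.d. samples, two rounds give a simultaneous band of the non-private order at $\varepsilon=2\log k$, whereas a non-interactive protocol needs $\varepsilon$ of order at least $k$.

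## 1 Introduction

Suppose that a service monitors its users' waiting times at many resolutions. It wants an error bar for the fraction of users in each half of the range, each quarter, each eighth, and so on. Users randomize their own data, and the population changes while the study runs. The service could fix its randomizer in advance, or revise it as reports arrive. How much narrower can the guaranteed error bars be if it revises?

Waudby-Smith, Wu and Ramdas [1] treat a single bounded mean. Their nonparametric randomized response (NPRR) combines stochastic rounding with randomized response and yields private Hoeffding CIs and CSs. NPRR may be sequentially interactive, but at a fixed privacy level their Hoeffding bounds are best with a non-interactive one-bit mechanism. They leave open the treatment of vectors, and the combination of interactivity with time-varying means.

We take up these two questions together, at a fixed privacy level. One might expect interactivity to be useless here, since the target is linear and past users need not resemble future ones. In fact it can reduce the required sample size by an unbounded factor as $\varepsilon$ grows, and we find the largest possible factor, including its leading constant.

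### 1.1 Background I: Local Differential Privacy

Fix $\varepsilon>0$ and a finite set $K\subset[0,1]^d$ with at least two points. The raw data $X_1,X_2,\dots$ take values in $K$. Data in the polytope $\operatorname{conv}K$ are also covered, because stochastic rounding to $K$ preserves means.

A *channel* is a Markov kernel $Q$ from $K$ to a standard Borel space such that $Q(\cdot\mid x)\le e^\varepsilon Q(\cdot\mid x')$ for all $x,x'$. A *sequentially interactive protocol* draws a public seed $Z_0$ and then reports $Z_t\sim Q_t(\cdot\mid X_t)$, where the channel $Q_t$ is chosen using $Z_0,\dots,Z_{t-1}$.

The protocol is *non-interactive* if $Q_t$ depends only on $t$ and $Z_0$. It has $R$ *rounds* if the users are split in advance into $R$ consecutive blocks, and channels depend only on the seed and on reports from earlier blocks. Estimators and confidence sets are arbitrary functions of the seed and the reports.

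One channel will recur. *Randomized response* (RR) on $M$ labels keeps the input with probability $r=(e^\varepsilon-1)/(e^\varepsilon-1+M)$ and otherwise outputs a uniform label [2]. Let $Y$ be its output, and let $f$ be a function on the labels with average $\bar f$. Then

$$\frac{f(Y)-(1-r)\bar f}{r}\tag{1}$$

is unbiased for the value of $f$ at the input.

### 1.2 Background II: Confidence Sequences

Let $\mathcal F_t$ be generated by the seed and the first $t$ observations and reports. Our target is the running mean

$$\widetilde\mu_t:=\frac1t\sum_{i=1}^t\mu_i,\qquad \mu_i:=\mathbb E(X_i\mid\mathcal F_{i-1}).$$

For i.i.d. data with law $P$, this is the population mean $\mu(P)$. For deterministic data, it is the sample mean. In general the law of $X_t$ may depend on the entire past, which we call *arbitrary drift*. Data called independent are also independent of the seed.

A $(1-\alpha)$-CI for coordinate $j$ covers $\widetilde\mu_{n,j}$ with probability at least $1-\alpha$ at a fixed $n$. A $(1-\alpha)$-CS covers $\widetilde\mu_{t,j}$ at all times $t$ with that probability. Replacing $\alpha$ by $\alpha/d$ gives coverage of all coordinates at once. By a *Hoeffding-type* set we mean one whose half-width is nonrandom and common to all coordinates.

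### 1.3 Contributions and Outline

(a) We define constants $V^{\rm seq}\le V^{\rm non}$ and a mechanism driven by multiplicative weights (Section 2). For every $v>V^{\rm seq}$, it gives nonasymptotic CIs and CSs with leading variance constant $v$ under arbitrary drift (Section 3.1).

(b) We show that no sequentially interactive protocol has a smaller constant than $V^{\rm seq}$, and that $V^{\rm non}$ is the exact constant without interaction (Section 3.2). For CIs this holds even for i.i.d. data, as $n\to\infty$ and then $\alpha\to0$. For CSs it holds for independent data with drifting means, at the iterated-logarithm scale.

(c) For hierarchical histograms of depth $k$ and $\varepsilon\ge\log 3$, we prove that $V^{\rm seq}\le 8+48ke^{-\varepsilon}$ and $V^{\rm non}\ge k/(8\varepsilon)$. We also give finite-sample separations at a fixed confidence level (Section 4).

(d) Our main result is that $\sup_K V^{\rm non}/V^{\rm seq}\sim e^\varepsilon/(8\varepsilon)$ as $\varepsilon\to\infty$ (Section 5).

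All proofs are in Appendix A.

### 1.4 Related Work

For standard mean estimation problems, non-interactive protocols attain the interactive minimax rates [3, 4]. The same holds for a single linear functional over a convex model [5]. Edmonds, Nikolov and Ullman [6] approximately characterize the non-interactive complexity of general linear queries at small $\varepsilon$ through a factorization norm. Optimal unbiased randomizers have been studied for Euclidean balls [7] and for scalars [8, 9]. Two-stage protocols attain the pointwise efficiency bound in regular i.i.d. parametric models [10].

Interaction is known to help for nonlinear targets such as quadratic functionals [11]. The closest separation for means is due to Acharya, Canonne, Sun and Tyagi [12], who assume that the mean is sparse or block sparse. Here the targets are linear, every distribution on $K$ is allowed, the gain survives drift, and a matching bound limits the gain on every domain.

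Several ingredients come from earlier work. Hierarchical histograms are a standard local privacy workload [13], and adaptive trees have been used for them before [14]. Our tail report is a variant of the set-valued mechanisms of [15]. Our non-interactive lower bound for trees adapts the augmented indexing argument [16], and the example was suggested by the gap between product and general distributions in one-way communication [17]. Our use of exponential weights [18] is an instance of Blackwell approachability [19]. Coverage rests on the empirical Bernstein supermartingale [20, 21], which already handles drifting means. Our contribution there is the control of its width.

## 2 Extending Randomized Response to Vectors

Let $\mathcal U$ be the set of *unbiased* channels: those with square-integrable output $Z\in\mathbb R^d$ and $\mathbb E(Z\mid x)=x$ for all $x\in K$. It is nonempty by (1). Write $\operatorname{Var}_{P,Q}$ for the variance when $X\sim P$ is passed through $Q$, and define

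$$V^{\rm seq}:=\sup_P\inf_{Q\in\mathcal U}\max_j\operatorname{Var}_{P,Q}(Z_j),\qquad V^{\rm non}:=\inf_{Q\in\mathcal U}\sup_P\max_j\operatorname{Var}_{P,Q}(Z_j).$$

Both depend on $K$ and $\varepsilon$. Since an unbiased channel cannot reduce variance,

$$0<\sup_P\max_j\operatorname{Var}_P(X_j)\le V^{\rm seq}\le V^{\rm non}<\infty.\tag{2}$$

The definition of $V^{\rm seq}$ tunes the channel to $P$. Under drift there is no $P$ to learn, so we tune it to a weighting of the coordinates.

**Definition (Menus).** A *$(v,B)$-menu* assigns measurably to each probability vector $\lambda\in\mathbb R^d$ a channel $Q_\lambda\in\mathcal U$ and a center $c_\lambda\in[0,1]^d$. For every $x\in K$, the output $Z\sim Q_\lambda(\cdot\mid x)$ must satisfy

$$\|Z-c_\lambda\|_\infty\le B,\qquad \sum_j\lambda_j\,\mathbb E\big[(Z_j-c_{\lambda,j})^2\mid x\big]\le v.\tag{3}$$

**Proposition 1.** *For every $v>V^{\rm seq}$, a $(v,B)$-menu exists for some finite $B$. If $v>V^{\rm non}$, the menu can be taken constant in $\lambda$. Conversely, the existence of a $(v,B)$-menu implies $V^{\rm seq}\le v$.*

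The proof is in Section A.2. The mechanism below gives the most weight to the coordinates that have accumulated the most noise. Put $L:=\log(2d)$.

> **Algorithm 1 (Reweighted randomized response).** Given a $(v,B)$-menu, set $W_{0,j}=0$ for all $j$. For $t=1,2,\dots$:
>
> 1. Set $\eta_t=2\sqrt{L/t}$ and $\lambda_{t,j}\propto\exp(\eta_tW_{t-1,j}/B^2)$.
> 2. Collect $Z_t\sim Q_{\lambda_t}(\cdot\mid X_t)$.
> 3. Update $W_{t,j}=W_{t-1,j}+(Z_{t,j}-c_{\lambda_t,j})^2$.

The weights depend only on earlier reports, so this is a sequentially interactive protocol at privacy level $\varepsilon$. With a constant menu it is non-interactive.

## 3 Private Confidence Sets for Vector Means

### 3.1 Intervals and Sequences for Time-varying Means

Define the boundary

$$b(n,\ell):=\sqrt{2\ell\Big(nv+B^2\sqrt n\,\big(\sqrt L+\sqrt\ell\big)\Big)}+B\ell .$$

**Theorem 2.** *Run Algorithm 1 with a $(v,B)$-menu under arbitrary drift, and let $\widehat\mu_t:=t^{-1}\sum_{i\le t}Z_i$. Fix $\alpha\in(0,1)$ and a coordinate $j$.*

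*(a) For every $n$, the interval $\widehat\mu_{n,j}\pm b(n,\log(3/\alpha))/n$ is a $(1-\alpha)$-CI for $\widetilde\mu_{n,j}$.*

*(b) Fix $s>1$ and put $\ell_t:=\log(3\zeta(s)/\alpha)+s\log(1+\log_st)$, where $\zeta$ is the Riemann zeta function. Then $\widehat\mu_{t,j}\pm b(st,\ell_t)/t$ is a $(1-\alpha)$-CS for $\widetilde\mu_{t,j}$.*

The proof is in Section A.3. The two half-widths are asymptotic to

$$\sqrt{\frac{2v\log(3/\alpha)}{n}}\qquad\text{and}\qquad s\sqrt{\frac{2v\log\log t}{t}} .$$

By Proposition 1, $v$ can be arbitrarily close to $V^{\rm seq}$, or to $V^{\rm non}$ if interaction is forbidden.

### 3.2 Matching Lower Bounds

The next result places no unbiasedness or linearity restriction on channels or estimators.

**Theorem 3.** *Consider either all sequentially interactive protocols and $0<v<V^{\rm seq}$, or all non-interactive protocols and $0<v<V^{\rm non}$.*

*(a) There are $c_0,\delta_0>0$, depending only on $K,\varepsilon,v$, with the following property. For every protocol in the class, every $n$, every estimator $\widehat\mu$ and every $\delta\in(0,\delta_0]$, some coordinate $j$ and some i.i.d. law $P$ satisfy*

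$$\mathbb P\big(|\widehat\mu_j-\mu_j(P)|\ge\delta\big)\ge c_0\exp\Big(-\frac{n\delta^2}{2v}\Big).$$

*(b) For every protocol in the class and all estimators $(\widehat\mu_t)$, there is an independent data sequence for which*

$$\limsup_{t\to\infty}\frac{\|\widehat\mu_t-\widetilde\mu_t\|_\infty}{\sqrt{2v\log\log t/t}}\ge1\quad\text{almost surely.}$$

The proof is in Sections A.4 and A.5. By (a), Hoeffding-type CIs of half-width $w_n$ that are valid for i.i.d. data must satisfy $\liminf\sqrt n\,w_n\ge\sqrt{2v\log(c_0/\alpha)}$ for $\alpha<c_0$. This matches Theorem 2(a) as $\alpha\to0$. Applying (b) to the midpoints of a CS that covers all coordinates at once shows that the constant in Theorem 2(b) is also sharp.

**Remark (NPRR is optimal for scalars).** Let $K=\{0,1\}$ and $r=\tanh(\varepsilon/2)$. The debiased one-bit NPRR report has range $1/r$, so $V^{\rm non}\le1/(4r^2)$. The two output densities of any channel satisfy $|q_1-q_0|\le r(q_0+q_1)$. Hence, for $Q\in\mathcal U$ and uniform $P$,

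$$1=\int(z-\tfrac12)(q_1-q_0)\le2r\sqrt{\operatorname{Var}_{P,Q}(Z)} .$$

Thus $V^{\rm seq}=V^{\rm non}=1/(4r^2)$, which is the constant in the Hoeffding CI of [1].

## 4 Illustration: Private Hierarchical Histograms

Take the complete $m$-ary tree of depth $k$, with $m\ge2$ and $k\ge1$, and use its non-root nodes as coordinates. For a node $a$, let $x(a)$ be the indicator vector of the non-root nodes on the path from the root to $a$, including $a$. Put

$$K_{m,k}:=\{x(\omega):\omega\text{ is a leaf}\}.$$

If the leaves are $m^k$ equal bins of $[0,1]$, the mean vector lists the probabilities of all $m$-adic intervals down to that resolution.

**Theorem 4.** *Let $K=K_{m,k}$ and $\kappa:=4(e^\varepsilon+1)/(e^\varepsilon-1)^2$.*

*(a) For every $\varepsilon>0$, we have $V^{\rm non}\ge(1-1/m)^2\,k/(2\varepsilon)$.*

*(b) For $\varepsilon\ge\log3$, there is an explicit $(8+48ke^{-\varepsilon},\,8k)$-menu. In particular, $V^{\rm seq}\le8+48ke^{-\varepsilon}$.*

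*(c) For every $\varepsilon>0$ and $m$, we have $\limsup_{k\to\infty}V^{\rm seq}/k\le\kappa$.*

The proof is in Section A.6. A fixed channel must divide $\varepsilon$ nats of information among $k$ levels, which explains (a). For (b), we place about $e^\varepsilon$ *anchors* in the tree, so that the part of any path below its last anchor has weight $O(e^{-\varepsilon})$ under $\lambda$. RR transmits the anchor with constant variance. The remaining *tail* is transmitted with variance of order $k$ on its own nodes and $ke^{-\varepsilon}$ elsewhere. The large variances therefore fall only on nodes of small total weight.

For $m=2$, $\varepsilon\ge\log 3$ and $\ell=\log(3/\alpha)$, Theorem 2(a) now gives half-width

$$O\Big(\sqrt{(1+ke^{-\varepsilon})\,\ell/n}\Big)\qquad\text{for all }n\ge k^4(k+\ell),\tag{4}$$

with an absolute constant and under arbitrary drift. The next theorem shows that a separation also holds at a fixed confidence level, and against intervals of data-dependent length.

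**Theorem 5.** *(a) Let $K=K_{m,k}$ and $\varepsilon>0$. Suppose that an $R$-round protocol on $n$ users gives a $7/8$-CI for each coordinate of $\widetilde\mu_n$, valid for all independent data. Then for some independent data and some coordinate, the interval has length at least*

$$\min\Big\{\frac1{4R},\ \sqrt{\frac{k}{32\,\varepsilon Rn}}\Big\}$$

*with probability at least $1/4$. If $R=1$, "independent" may be replaced by "i.i.d." in both places.*

*(b) Let $K=K_{2,k}$, $\varepsilon\ge\log3$, $\alpha\in(0,1)$ and $n\ge400k^2e^{4\varepsilon}\log^2(6d/\alpha)$. There is a two-round protocol and an estimator such that, for all i.i.d. data and an absolute constant $C$,*

$$\mathbb P\Big(\|\widehat\mu-\mu(P)\|_\infty>C\sqrt{(1+k^2e^{-\varepsilon})\log(2/\alpha)/n}\Big)\le\alpha .$$

The proof is in Section A.7.

**Implications.** For binary histograms and large $n$:

1. With i.i.d. data and $k\ge2$, two rounds at $\varepsilon=2\log k$ give a simultaneous band of width $O(n^{-1/2})$, uniformly in $k$. Without interaction, even coordinatewise intervals of that width require $\varepsilon=\Omega(k)$.
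2. Under drift, a few rounds do not suffice. If $k\ge e^\varepsilon\ge3$, matching (4) up to a constant at $\alpha=1/8$ requires $\Omega(e^\varepsilon/\varepsilon)$ rounds.

## 5 The Largest Possible Gain & Summary

Let $\Gamma(\varepsilon)$ be the supremum of $V^{\rm non}/V^{\rm seq}$ over all dimensions $d$ and all domains $K$ as in Section 1.1. By Theorems 2 and 3, it is the largest factor by which interaction can improve the variance constant of a Hoeffding-type confidence set.

**Theorem 6.** *For every $\varepsilon>0$,*

$$\frac{(e^\varepsilon-1)^2}{8\varepsilon(e^\varepsilon+1)}\le\Gamma(\varepsilon)\le e^\varepsilon .$$

*As $\varepsilon\to\infty$,*

$$\Gamma(\varepsilon)=(1+o(1))\,\frac{e^\varepsilon}{8\varepsilon}.$$

The lower bound comes from Theorem 4. For the upper bound, proved in Section A.8, we show that a small $V^{\rm seq}$ forces $K$ into a small ellipsoid, and then privatize that ellipsoid without interaction.

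In summary, the Hoeffding constant of [1] cannot be improved for a scalar mean. For vectors, interaction changes the constant very little as $\varepsilon\to0$, but at $\varepsilon=8$ it can already save a factor above $46$, even under arbitrary drift.

These results have limitations. Approaching the extremal ratio with our construction requires very deep trees. For a general $K$, Proposition 1 gives neither an explicit $B$ nor an efficient algorithm. We have not treated privacy levels that vary across users. Finally, for simultaneous coverage at a fixed $\alpha$, Theorem 5 gives a gain of order $e^{\varepsilon/2}/\varepsilon$ in squared width, and we have not determined the largest gain for that criterion.

## References

[1] I. Waudby-Smith, Z. S. Wu and A. Ramdas. Nonparametric extensions of randomized response for private confidence sets. *ICML*, 2023. arXiv:2202.08728.

[2] P. Kairouz, K. Bonawitz and D. Ramage. Discrete distribution estimation under local privacy. *ICML*, 2016.

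[3] J. Duchi, M. Jordan and M. Wainwright. Minimax optimal procedures for locally private estimation. *JASA*, 2018.

[4] J. Duchi and R. Rogers. Lower bounds for locally private estimation via communication complexity. *COLT*, 2019.

[5] A. Rohde and L. Steinberger. Geometrizing rates of convergence under local differential privacy constraints. *Ann. Statist.*, 2020.

[6] A. Edmonds, A. Nikolov and J. Ullman. The power of factorization mechanisms in local and central differential privacy. *STOC*, 2020.

[7] H. Asi, V. Feldman and K. Talwar. Optimal algorithms for mean estimation under local differential privacy. *ICML*, 2022.

[8] A. Badanidiyuru et al. Optimal unbiased randomizers for regression with label differential privacy. *NeurIPS*, 2023.

[9] Exact minimax risk for locally private unbiased mean estimation in the high-privacy regime. arXiv:2612.46025.

[10] L. Steinberger. Efficiency in local differential privacy. *Ann. Statist.*, 2024.

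[11] C. Butucea, A. Rohde and L. Steinberger. Interactive versus non-interactive locally differentially private estimation: two elbows for the quadratic functional. *Ann. Statist.*, 2023.

[12] J. Acharya, C. Canonne, Z. Sun and H. Tyagi. The role of interactivity in structured estimation. *COLT*, 2022.

[13] G. Cormode, T. Kulkarni and D. Srivastava. Answering range queries under local differential privacy. *PVLDB*, 2019.

[14] L. Du et al. AHEAD: adaptive hierarchical decomposition for range query under local differential privacy. *CCS*, 2021.

[15] S. Wang et al. Set-valued data publication with local privacy: tight error bounds and efficient mechanisms. *PVLDB*, 2020.

[16] P. B. Miltersen, N. Nisan, S. Safra and A. Wigderson. On data structures and asymmetric communication complexity. *JCSS*, 1998.

[17] I. Kremer, N. Nisan and D. Ron. On randomized one-round communication complexity. *Comput. Complexity*, 1999.

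[18] N. Cesa-Bianchi and G. Lugosi. *Prediction, Learning, and Games*. Cambridge University Press, 2006.

[19] D. Blackwell. An analog of the minimax theorem for vector payoffs. *Pacific J. Math.*, 1956.

[20] X. Fan, I. Grama and Q. Liu. Exponential inequalities for martingales with applications. *Electron. J. Probab.*, 2015.

[21] S. Howard, A. Ramdas, J. McAuliffe and J. Sekhon. Time-uniform, nonparametric, nonasymptotic confidence sequences. *Ann. Statist.*, 2021.

[22] K. Fan. Minimax theorems. *PNAS*, 1953.

[23] P. Massart. The tight constant in the Dvoretzky–Kiefer–Wolfowitz inequality. *Ann. Probab.*, 1990.

## Appendix A: Proofs of main results

### A.1 Prelude: supermartingales, minimax, and Fisher information

Ville's inequality states that a nonnegative supermartingale starting at one ever reaches $e^\ell$ with probability at most $e^{-\ell}$.

For $\xi\ge-1$ and $\beta\in[0,1)$, the proof of [20, Proposition 4.1] gives $\exp\{\beta\xi+(\beta+\log(1-\beta))\xi^2\}\le1+\beta\xi$. Since $-\beta-\log(1-\beta)\le\beta^2/(2(1-\beta))$, it follows that

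$$\exp\Big\{\beta\xi-\frac{\beta^2\xi^2}{2(1-\beta)}\Big\}\le1+\beta\xi .\tag{5}$$

We use the following minimax theorem [22]. Let $\Delta$ be a finite-dimensional simplex and $\Xi$ a nonempty convex set. If $F:\Delta\times\Xi\to\mathbb R$ is concave and continuous in its first argument and convex in its second, then $\max_\Delta\inf_\Xi F=\inf_\Xi\max_\Delta F$.

For a channel $Q$, let $q_x$ be the density of $Q(\cdot\mid x)$ with respect to $\sum_{x'} Q(\cdot\mid x')$. For $h\in\mathbb R^K$, put $q_h:=\sum_xh(x)q_x$. When $P$ has full support and $\sum_xh(x)=0$, define

$$I_Q(P,h):=\int q_h^2/q_P .$$

The score $q_h/q_P$ has mean zero under $q_P$ and is bounded in absolute value by $\max_x|h(x)|/P(x)$. So $\sqrt{I_Q(P,\cdot)}$ is a seminorm that is Lipschitz uniformly in $Q$. If a channel is chosen at random and the choice is reported, the information is the average of the individual informations.

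### A.2 Proof of Proposition 1

**Step 1: Bounded channels suffice.** Let $Q\in\mathcal U$. Put $Z^T:=Z\mathbf 1\{\|Z\|_\infty\le T\}$ and $f_T(x):=x-\mathbb E(Z^T\mid x)$, so that $f_T\to0$ as $T\to\infty$. With probability $1-\theta$, output $Z^T/(1-\theta)$. With probability $\theta$, run RR on $K$ and output $1/\theta$ times the estimate (1) of $f_T(x)$.

This is a bounded unbiased channel. As $T\to\infty$ and then $\theta\to0$, its conditional second moments converge to those of $Q$. Hence strict upper bounds on the finitely many quantities $\mathbb E[(Z_j-c_j)^2\mid x]$, or on weighted sums of them, can be met by a bounded channel.

**Step 2: Interactive menus.** Fix $\lambda$. For $Q\in\mathcal U$ and $c\in[0,1]^d$, let

$$F(P;Q,c):=\sum_xP(x)\sum_j\lambda_j\big(\mathbb E[Z_j^2\mid x]-2c_jx_j+c_j^2\big).$$

This is linear in $P$ and jointly convex in $(Q,c)$. Taking $c=\mu(P)$ shows that $\inf_{Q,c}F\le V^{\rm seq}<v$ for every $P$. By the minimax theorem and Step 1, some bounded pair $(Q,c)$ satisfies the second inequality of (3) strictly for all $x$. That pair also works in a neighborhood of $\lambda$. Finitely many such neighborhoods cover the simplex, which gives a measurable menu with finite $B$.

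**Step 3: Constant menus.** If $v>V^{\rm non}$, choose $Q\in\mathcal U$ with $\max_P\operatorname{Var}_{P,Q}(Z_j)<v$ for all $j$. The minimax theorem in $(P,c_j)$ gives $c_j\in[0,1]$ with $\max_x\mathbb E[(Z_j-c_j)^2\mid x]<v$. Now apply Step 1.

**Step 4: The converse.** For fixed $P$, the variance $\operatorname{Var}_{P,Q}(Z_j)$ is affine in $Q\in\mathcal U$, because the mean does not depend on $Q$. Given a $(v,B)$-menu, the minimax theorem yields

$$\inf_Q\max_j\operatorname{Var}_{P,Q}(Z_j)=\max_\lambda\inf_Q\sum_j\lambda_j\operatorname{Var}_{P,Q}(Z_j)\le v .\qquad\blacksquare$$

### A.3 Proof of Theorem 2

Fix real numbers $n\ge1$ and $\ell>0$. Write $Y_{t,j}:=Z_{t,j}-c_{\lambda_t,j}$ and $g_{t,j}:=Y_{t,j}^2/B^2\in[0,1]$.

**Step 1: Every coordinate accumulates little noise.** Define

$$\Phi_t(\eta):=\frac1\eta\log\Big(\frac1d\sum_je^{\eta W_{t,j}/B^2}\Big).$$

By the power mean inequality, $\Phi_t$ is nondecreasing in $\eta$. Hoeffding's lemma gives $\Phi_t(\eta_t)-\Phi_{t-1}(\eta_t)\le\langle\lambda_t,g_t\rangle+\eta_t/8$. Since $\eta_t$ decreases and $\Phi_0=0$, summing yields

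$$\max_j\frac{W_{t,j}}{B^2}\le\Phi_t(\eta_t)+\frac L{\eta_t}\le\sum_{i\le t}\langle\lambda_i,g_i\rangle+\sqrt{tL}.$$

By (3), each $\langle\lambda_i,g_i\rangle$ lies in $[0,1]$ and has conditional mean at most $v/B^2$. The maximal Azuma–Hoeffding inequality then shows that, with probability at least $1-e^{-\ell}$,

$$W_{t,j}\le U:=nv+B^2\sqrt n\big(\sqrt L+\sqrt\ell\big)\quad\text{for all }t\le n\text{ and all }j.\tag{6}$$

**Step 2: A maximal inequality.** Let $S_t:=\sum_{i\le t}(Z_{i,j}-\mu_{i,j})$ and $\theta\in(0,1/B)$. Apply (5) with $\xi=\pm Y_{t,j}/B$ and $\beta=B\theta$. Since $\mathbb E(Y_{t,j}\mid\mathcal F_{t-1})=\mu_{t,j}-c_{\lambda_t,j}$ and $1+y\le e^y$, both processes

$$\exp\Big\{\pm\theta S_t-\frac{\theta^2W_{t,j}}{2(1-B\theta)}\Big\}$$

are supermartingales. Choose $1/\theta=B+\sqrt{U/(2\ell)}$. By Ville's inequality and (6), with probability at least $1-3e^{-\ell}$,

$$\max_{t\le n}|S_t|\le\frac\ell\theta+\frac{\theta U}{2(1-B\theta)}=b(n,\ell).\tag{7}$$

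This proves (a).

**Step 3: Stitching.** Apply (7) with $n=s^i$ and $\ell=\log(3\zeta(s)i^s/\alpha)$ for $i=1,2,\dots$. The failure probabilities sum to $\alpha$. If $s^{i-1}\le t<s^i$, then $n\le st$ and $\ell\le\ell_t$. Since $b$ increases in both arguments, (b) follows. $\blacksquare$

### A.4 A lemma for Theorem 3

Let $\mathcal D_j$ be the set of $h\in\mathbb R^K$ with $\sum_xh(x)=0$ and $\sum_xh(x)x_j=1$.

**Lemma 7.** *Let $0<v<V^{\rm non}$. There is a finite set $\mathcal H$ of triples $(P,j,h)$, with $P$ of full support and $h\in\mathcal D_j$, such that every channel $Q$ has $I_Q(P,h)\le1/v$ for some triple in $\mathcal H$. If $v<V^{\rm seq}$, all the triples can share the same $P$.*

*Proof.* Call a square-integrable function $g$ a *decoder* for coordinate $j$ if $\mathbb E(g(Z)\mid x)=x_j$ for all $x$. Let $\Psi_j(Q,P)$ be the infimum of $\operatorname{Var}_{P,Q}\,g(Z)$ over decoders.

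**Step 1: Large variance implies small information.** Let $P$ have full support. We claim that if $\Psi_j(Q,P)>w>0$, then $I_Q(P,h)<1/w$ for some $h\in\mathcal D_j$.

Otherwise, $(\sum_xh(x)x_j)^2\le wI_Q(P,h)$ whenever $\sum_xh(x)=0$. Thus $q_h/q_P\mapsto\sum_xh(x)x_j$ is a well-defined linear functional of norm at most $\sqrt w$ on the space of scores in $L^2(q_P)$. Let $g_0$ be the score that represents it. Taking $h=\delta_x-P$ gives $\mathbb E(g_0\mid x)=x_j-\mu_j(P)$. Then $g_0+\mu_j(P)$ is a decoder with variance at most $w$, a contradiction.

**Step 2: Finitely many distributions.** Choose $v_2>v$ below the relevant constant, $V^{\rm non}$ or $V^{\rm seq}$. Choose $\theta\in(0,1)$ with $(1-\theta)^2v_2>v$. Given $Q$, let $Q'$ run $Q$ with probability $1-\theta$ and RR on $K$ with probability $\theta$, and report which was run. Then $Q'$ has decoders for every coordinate, and combining them gives a member of $\mathcal U$.

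We claim that $\Psi_j(Q',P')>v_2$ for some $P'$ and $j$.

- If $v_2<V^{\rm seq}$, this follows from the definition of $V^{\rm seq}$, with one $P'$ that works for every $Q$.
- If $v_2<V^{\rm non}$, suppose the claim fails. Variance is concave in $P'$ and convex in $g$. The minimax theorem gives $\inf_g\max_{P'}\operatorname{Var}_{P',Q'}\,g\le v_2$ for each $j$. Hence $V^{\rm non}\le v_2$, a contradiction.

There is a finite set of full-support distributions such that every $P'$ satisfies $P\ge(1-\theta)P'$ for some $P$ in the set. Indeed, mix each point of a fine net of the simplex with weight $\theta$ of the uniform distribution. For this $P$ we have $\operatorname{Var}_{P,Q'}\,g\ge(1-\theta)\operatorname{Var}_{P',Q'}\,g$, so $\Psi_j(Q',P)>(1-\theta)v_2$.

**Step 3: Finitely many directions.** Step 1 applied to $Q'$ gives $h\in\mathcal D_j$ with

$$(1-\theta)I_Q(P,h)+\theta I_{\rm RR}(P,h)<\frac1{(1-\theta)v_2}.$$

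The form $I_{\rm RR}(P,\cdot)$ is positive definite. So $h$ lies in a bounded subset of $\mathcal D_j$ that does not depend on $Q$. Also $I_Q(P,h)<1/((1-\theta)^2v_2)<1/v$. By the uniform Lipschitz property in Section A.1, we may replace $h$ by a point of a fixed finite net of that subset and keep $I_Q(P,h)\le1/v$. $\blacksquare$

### A.5 Proof of Theorem 3

Choose $v_1>v$ below the relevant constant, and take $\mathcal H$ from Lemma 7 for $v_1$.

**Step 1: Some direction is neglected.** Along any transcript, apply Lemma 7 to the channel that picks $t\le n$ uniformly, reports $t$, and runs the realized $Q_t$. This shows that the events

$$\Big\{\sum_{t\le n}I_{Q_t}(P,h)\le n/v_1\Big\},\qquad(P,j,h)\in\mathcal H,$$

cover all transcripts.

One of them has probability at least $1/|\mathcal H|$ under i.i.d. sampling from its own $P$. In the interactive case, this is because all triples share $P$. In the non-interactive case, it is because the events depend only on the seed. For that triple and some sign $\sigma\in\{\pm1\}$, the event

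$$A:=\Big\{\sum_{t\le n}I_{Q_t}(P,h)\le n/v_1,\ \ \sigma\big(\widehat\mu_j-\mu_j(P)\big)\le0\Big\}$$

has $\mathbb P_P(A)\ge p_0:=1/(2|\mathcal H|)$.

**Step 2: Change of measure.** Let $C_0$ be the maximum of $|h(x)|/P(x)$ over $x$ and $\mathcal H$. Choose $\beta>0$ and $\delta_0\in(0,1/C_0)$ so small that

$$\gamma:=(1+\beta)(1-\delta_0C_0)^{-\beta-2}\le v_1/v .$$

For $\delta\le\delta_0$, put $P':=P+\sigma\delta h$. This is a distribution, and $|\widehat\mu_j-\mu_j(P')|\ge\delta$ on $A$.

The transcript likelihood ratio of $P'$ to $P$ is $\Lambda=\prod_t(1+\sigma\delta s_t)$, where $s_t$ is the score of $Q_t$ evaluated at $Z_t$. Under $P$, given the earlier transcript, $s_t$ has mean zero and variance $I_{Q_t}(P,h)$. Taylor's theorem gives

$$\mathbb E_P\big[(1+\sigma\delta s_t)^{-\beta}\mid Z_0,\dots,Z_{t-1}\big]\le\exp\big\{\tfrac12\beta\gamma\delta^2I_{Q_t}(P,h)\big\}.$$

Hence $\Lambda^{-\beta}\exp\{-\tfrac12\beta\gamma\delta^2\sum_tI_{Q_t}(P,h)\}$ has expectation at most one, and so $\mathbb E_P[\Lambda^{-\beta}\mathbf 1_A]\le\exp\{\beta n\delta^2/(2v)\}$. By Hölder's inequality,

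$$p_0\le\mathbb P_{P'}(A)^{\beta/(1+\beta)}\ \mathbb E_P[\Lambda^{-\beta}\mathbf 1_A]^{1/(1+\beta)} .$$

This proves (a) with $c_0=p_0^{1+1/\beta}$. Note that $P'$ belongs to a list of $2|\mathcal H|$ distributions that does not depend on the protocol or the estimator.

**Step 3: Infinitely many large errors.** Use Steps 1 and 2 with some $v'>v$ that is still below the relevant constant. Choose an integer $N\ge2$ with $v'(1-1/N)\ge v$. For $i\ge2$, let block $i$ be $(N^{i-1},N^i]$, let $n_i$ be its length, and put

$$\delta_i:=\min\big\{\delta_0,\sqrt{2v'\log i/n_i}\big\}.$$

Fix the first $N$ observations arbitrarily. Independently for each block, choose uniformly from the list of distributions for $\delta_i$, and sample the block i.i.d. from that choice. Let $\mu_t$ be the mean of the distribution chosen for time $t$.

Condition on the seed and on all choices and reports before block $i$. Within the block, the protocol belongs to the same class, and

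$$n_i^{-1}\Big(N^i\widehat\mu_{N^i}-\sum_{t\le N^{i-1}}\mu_t\Big)$$

is an estimator of the block's mean. By Step 2, the event $\{N^i\|\widehat\mu_{N^i}-\widetilde\mu_{N^i}\|_\infty\ge n_i\delta_i\}$ has conditional probability at least $c_0/(2|\mathcal H|i)$.

These bounds have infinite sum. By Lévy's conditional Borel–Cantelli lemma, the events occur infinitely often almost surely. By Fubini's theorem, this remains true for some fixed sequence of choices. Finally, for large $i$ we have $n_i\delta_i/N^i\ge\sqrt{2v\log i/N^i}$, and $\log i\sim\log\log N^i$. This proves (b). $\blacksquare$

### A.6 Proof of Theorem 4

**Step 1: The non-interactive bound.** Let $P_u$ be uniform on the leaves under the node $u$, and abbreviate $q_{P_u}$ to $q_u$. For an edge $e=(u,u')$ from parent to child and $\tau\in[0,1]$, put

$$q^\tau:=(1-\tau)q_u+\tau q_{u'},\qquad J_e(\tau):=\int\frac{(q_{u'}-q_u)^2}{q^\tau},\qquad D_e:=\mathrm{KL}(q_{u'}\,\|\,q_u).$$

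The function $\tau\mapsto\mathrm{KL}(q^\tau\|q^0)$ and its derivative vanish at zero, and its second derivative is $J_e$. Differentiation under the integral is valid because all density ratios lie in $[e^{-\varepsilon},e^\varepsilon]$. Thus

$$D_e=\int_0^1(1-\tau)J_e(\tau)\,d\tau .\tag{8}$$

The mutual information between a uniform leaf and the output of any channel is at most $\varepsilon$. Choose $e$ by picking a uniform level and then a uniform edge at that level. The chain rule over the $k$ levels gives

$$\mathbb E_eD_e\le\varepsilon/k .\tag{9}$$

Suppose that $Q\in\mathcal U$ has all coordinate variances at most $v$ under every $P$. Coordinate $u'$ has mean $1$ under $P_{u'}$ and mean $1/m$ under $P_u$. By Cauchy–Schwarz under $q^\tau$, we get $(1-1/m)^2\le vJ_e(\tau)$. Now (8) and (9) give $(1-1/m)^2/(2v)\le\varepsilon/k$, which proves (a).

**Step 2: Anchors and tails.** Fix $\lambda$ and an integer $M\ge2$. Process the non-root nodes from the leaves upward. Define the *load* of $u$ as $\lambda_u$ plus the loads of its unmarked children, and mark $u$ if its load exceeds $1/M$.

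The loads of marked nodes are the weights of disjoint sets, so at most $M-1$ nodes are marked. Call these nodes and the root *anchors*. For a leaf $\omega$, let $a(\omega)$ be the deepest anchor on its path. Let the *tail* $T(\omega)$ be the set of path nodes strictly below $a(\omega)$.

All tail nodes are unmarked, so the load of the highest one is at most $1/M$ and includes the weight of the whole tail. Therefore

$$x(\omega)=x(a(\omega))+\mathbf 1_{T(\omega)},\qquad\lambda(T(\omega))\le1/M .\tag{10}$$

**Step 3: The anchor report.** Pad the list of anchors to $M$ labels with copies of the root. Apply RR to the label of $a(\omega)$, so that $r=(e^\varepsilon-1)/(e^\varepsilon-1+M)$. Then (1) gives a vector $A$ with $\mathbb E(A\mid\omega)=x(a(\omega))$ and $\|A\|_\infty\le1/r$.

**Step 4: The tail report.** Let $T$ be any set of at most $k$ non-root nodes. Add $k$ dummy coordinates, and use them to pad $T$ to a set $T^+$ of size exactly $k$. Define $p$ by $(1-p)^k=e^\varepsilon/(e^\varepsilon+1)$. The union bound gives $p\ge1/(k(e^\varepsilon+1))$.

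Start from the law of a vector $y$ with i.i.d. Bernoulli$(p)$ coordinates, and toss a fair coin. On heads, draw $y$ conditioned to have a one in $T^+$. On tails, draw it conditioned to have none. Relative to the starting law, the density of $y$ is $(e^\varepsilon+1)/2$ in the first case and $(e^\varepsilon+1)/(2e^\varepsilon)$ in the second. Releasing $y$ alone is therefore $\varepsilon$-private.

Put $\rho:=(e^\varepsilon-1)/2$. For a node $u$, the bit $y_u$ has mean $p(1+\rho)$ if $u\in T$ and mean $p$ otherwise. In both cases $\mathbb E(y_u-p)^2\le\mathbb Ey_u$. Hence $N_u:=(y_u-p)/(p\rho)$ satisfies

$$\mathbb EN_u=\mathbf 1\{u\in T\},\qquad\mathbb EN_u^2\le\kappa k\big(1+\rho\mathbf 1\{u\in T\}\big),\qquad|N_u|\le2k\,\frac{e^\varepsilon+1}{e^\varepsilon-1}.\tag{11}$$

**Step 5: The menu.** With probability $\theta\in(0,1)$, output $A/\theta$. Otherwise, output $N/(1-\theta)$, computed for $T=T(\omega)$. This mixture is an unbiased channel by (10). With $c_\lambda=0$, (10) and (11) give

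$$\sum_u\lambda_u\mathbb E(Z_u^2\mid\omega)\le\frac1{\theta r^2}+\frac{\kappa k(1+\rho/M)}{1-\theta}.\tag{12}$$

By Proposition 1, the right side bounds $V^{\rm seq}$. Divide by $k$ and let $k\to\infty$, and then let $\theta\to0$ and $M\to\infty$. This proves (c).

For (b), take $\theta=1/2$ and $M=\lfloor e^\varepsilon-1\rfloor$. When $e^\varepsilon\ge3$, we have

$$r\ge\tfrac12,\qquad\rho\le M,\qquad\kappa\le12e^{-\varepsilon},\qquad|N_u|\le4k .\tag{13}$$

So (12) is at most $8+48ke^{-\varepsilon}$, and $\|Z\|_\infty\le8k$. $\blacksquare$

### A.7 Proof of Theorem 5

**Part (a).** Some round has $n'\ge n/R$ users. Fix all data outside that round at one leaf. The law of the channels used in the round then does not depend on the data in the round.

In the notation of Section A.6, $q^\tau\le2q^{1/2}$, so (8) gives $J_e(1/2)\le4D_e$. Write $J_{t,e}$ for the quantity $J_e$ of the channel $Q_t$. By (9), some fixed edge $e=(u,u')$ satisfies

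$$\sum_t\mathbb E\,J_{t,e}(1/2)\le4n'\varepsilon/k,$$

where the sum runs over the round.

Sample the round i.i.d. from $(1-\tau)P_u+\tau P_{u'}$, with either $\tau=1/2$ or $\tau=1/2+\delta$, where $\delta:=\min\{1/2,\sqrt{k/(8n'\varepsilon)}\}$. By the chain rule and $\mathrm{KL}\le\chi^2$, the divergence of the second transcript law from the first is at most $4n'\varepsilon\delta^2/k\le1/2$. By Pinsker's inequality, their total variation distance is at most $1/2$.

Under $\tau=1/2$, the interval for coordinate $u'$ therefore contains both candidate values of $\widetilde\mu_{n,u'}$ with probability at least $1-\frac18-\frac18-\frac12=\frac14$. These values differ by $(1-1/m)n'\delta/n\ge n'\delta/(2n)$, which is at least the stated length. When $R=1$, both data sequences are i.i.d.

**Part (b).** Use three groups of $n':=\lfloor n/3\rfloor$ users. Put $\ell:=\log(6d/\alpha)$ and $M:=\lfloor e^\varepsilon-1\rfloor$. Then (13) holds, and $n'\ge128k^2M^4\ell^2$.

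*Step 1: Choosing anchors.* In the first round, the first group sends tail reports with $T$ equal to the whole path. By Hoeffding's inequality, with probability at least $1-\alpha/3$, their average is within $4k\sqrt{2\ell/n'}\le1/(2M^2)$ of $\mu(P)$ in sup norm. Let $\widehat P$ be a distribution on the leaves whose mean is closest to that average in sup norm. On this event, $\|\mu(\widehat P)-\mu(P)\|_\infty\le1/M^2$.

Choose anchors as in Section A.6, with $\lambda=\widehat P$ supported on the leaves. A marked node is never in a tail. For an unmarked node $u$, the probability $\widehat P(u\in T(\omega))$ equals its load, which is at most $1/M$. Moreover,

$$\mathbf 1\{u\in T(\omega)\}=x(\omega)_u-\sum_ax(\omega)_a,$$

where $a$ ranges over the marked nodes below $u$ with no other marked node between $u$ and $a$. The right side has at most $M$ terms. Hence $P(u\in T(\omega))\le2/M$ for every $u$. Condition on a first round for which this holds.

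*Step 2: Estimating the anchor part.* In the second round, the second group sends anchor reports. In coordinate $u$, the error of their average is $1/r$ times the deviation of the empirical frequency of reported labels in the subtree of $u$. Subtrees are intervals in depth-first order.

The Dvoretzky–Kiefer–Wolfowitz inequality [23] states that an empirical distribution function based on $n'$ samples deviates by more than $y$ with probability at most $2e^{-2n'y^2}$. So, with probability at least $1-\alpha/3$, all the errors are at most $4\sqrt{\log(6/\alpha)/(2n')}$.

*Step 3: Estimating the tail part.* Also in the second round, the third group sends tail reports for $T(\omega)$. By (11), (13) and Step 1, each coordinate has variance at most $36ke^{-\varepsilon}$ and is within $5k$ of its mean. By Bernstein's inequality and a union bound, with probability at least $1-\alpha/3$, all errors of their average are at most

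$$\sqrt{72ke^{-\varepsilon}\ell/n'}+4k\ell/n' .$$

Let $\widehat\mu$ be the sum of the two averages, which is unbiased by (10). Since $d<2^{k+1}$, we have $\ell=O(k\log(2/\alpha))$. Also $k\ell/n'\le1/\sqrt{n'}$. Adding the two error bounds proves the claim. $\blacksquare$

### A.8 Proof of Theorem 6

**Step 1: Bounds for every $\varepsilon$.** Combine Theorem 4(a) and 4(c), letting $k\to\infty$ and then $m\to\infty$. This gives $\Gamma(\varepsilon)\ge1/(2\varepsilon\kappa)$, which is the stated lower bound.

For any channel and any $P,P_0$, we have $q_P\le e^\varepsilon q_{P_0}$. Hence $\operatorname{Var}_{P,Q}(Z_j)\le e^\varepsilon\operatorname{Var}_{P_0,Q}(Z_j)$, and so $V^{\rm non}\le e^\varepsilon V^{\rm seq}$.

It remains to prove the asymptotic upper bound. Fix $K$ and $v>V^{\rm seq}$, and put $S:=(e^\varepsilon-1)^2/(4e^\varepsilon)$.

**Step 2: An ellipsoid containing $K$.** This step is in the spirit of the factorization bounds of [6]. Let $\Xi$ be the convex set of pairs $(\Sigma,c)$, where $c\in\mathbb R^d$ and $\Sigma$ is positive definite with diagonal entries at most $v$.

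Given $P$, choose $Q\in\mathcal U$ with $\max_j\operatorname{Var}_{P,Q}(Z_j)<v$. Take $c=\mu(P)$ and $\Sigma=\operatorname{Cov}_{P,Q}(Z)+\eta I$, with $\eta>0$ small enough that $(\Sigma,c)\in\Xi$. For every vector $y$, unbiasedness and Cauchy–Schwarz give

$$\langle y,x-c\rangle^2=\Big(\int\langle y,z-c\rangle(q_x-q_P)\Big)^2\le y^\top\Sigma y\ \chi^2(q_x\|q_P).$$

Hence $(x-c)^\top\Sigma^{-1}(x-c)\le\chi^2(q_x\|q_P)$.

For almost every fixed $z$, the ratio $q_X(z)/q_P(z)$ with $X\sim P$ has mean one and lies in some interval $[l,e^\varepsilon l]$. Its variance is therefore at most $(1-l)(e^\varepsilon l-1)\le S$. Integrating against $q_P$ gives

$$\sum_xP(x)\,(x-c)^\top\Sigma^{-1}(x-c)\le\sum_xP(x)\,\chi^2(q_x\|q_P)\le S .$$

The left side is linear in $P$ and jointly convex in $(\Sigma,c)$. For any $S'>S$, the minimax theorem gives a single pair in $\Xi$ with $(x-c)^\top\Sigma^{-1}(x-c)\le S'$ for all $x\in K$.

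Thus $x=c+D\theta_x$, where $D:=(S'\Sigma)^{1/2}$ and $\|\theta_x\|_2\le1$. Each row of $D$ has squared norm at most $S'v$. Append a zero column to $D$ and one coordinate to each $\theta_x$, so that $\|\theta_x\|_2=1$.

**Step 3: A non-interactive channel for the ellipsoid.** We use the Gaussian cap randomizer of [7]. For large $\varepsilon$, define $\tau>0$ by $\mathbb P(N(0,1)\ge\tau)=\varepsilon^2/(e^\varepsilon-1)$. Then $\tau^2\sim2\varepsilon$.

Put $\pi:=\varepsilon^2/(1+\varepsilon^2)$. With probability $\pi$, draw a standard Gaussian vector $G\in\mathbb R^{d+1}$ conditioned on $\langle G,\theta_x\rangle\ge\tau$. Otherwise, draw it without conditioning. Its density relative to the standard Gaussian law is

$$(1-\pi)\big(1+(e^\varepsilon-1)\mathbf 1\{\langle G,\theta_x\rangle\ge\tau\}\big),$$

so this is a channel.

A standard normal variable conditioned to exceed $\tau$ has mean $\nu\in[\tau,\tau+1/\tau]$ and variance $1-\nu(\nu-\tau)\le1$. So the component of $G$ along $\theta_x$ has mean $\pi\nu$ and variance at most $1+\nu^2/\varepsilon^2$. The orthogonal component is an independent standard Gaussian. Therefore $Z:=c+DG/(\pi\nu)$ is unbiased, and

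$$\operatorname{Var}(Z_j\mid x)\le S'v\,\frac{1+\nu^2/\varepsilon^2}{\pi^2\nu^2}=(1+o(1))\frac{S'v}{2\varepsilon},$$

where the $o(1)$ term depends only on $\varepsilon$.

By (2), $\operatorname{Var}_P(X_j)\le v$ for every $P$. The law of total variance now bounds $V^{\rm non}$ by $v+(1+o(1))S'v/(2\varepsilon)$. Let $v\downarrow V^{\rm seq}$ and $S'\downarrow S$. Uniformly over $K$,

$$\frac{V^{\rm non}}{V^{\rm seq}}\le1+(1+o(1))\frac S{2\varepsilon}=(1+o(1))\frac{e^\varepsilon}{8\varepsilon}.$$

This matches the lower bound of Step 1. $\blacksquare$
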